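\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\oldalg}{\texttt{MPMAB-WA-UCB}\xspace}
\newcommand{\newalg}{\texttt{Common-UCB}\xspace}
\newcommand{\ltm}{\texttt{Learn2Match}\xspace}
\newcommand{\ltr}{\texttt{Learn2Rank}\xspace}

\title{Multi-Player Walking Bandits:\\ A Correction and a Short Proof of the Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

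\begin{abstract}
In a multi-player walking bandit, the arms within reach of each player change from round to round, and players who choose the same arm earn nothing. Xiong and Li stated a logarithmic regret bound for a decentralized algorithm in this model. We show that their theorem is false as stated, since the algorithm has linear regret already with two players. We then repair the algorithm and prove their bound in full, with the same constants, for every connected network and every horizon. In the repaired algorithm, all players run one greedy matching on the same slightly delayed indices. The proof rounds each index down to the nearest true mean, after which a well-sampled arm contributes no regret. Hoeffding's inequality is the only result we quote.
\end{abstract}

\section{Introduction}

Multi-player bandits describe $N$ learners who share $K$ resources of unknown quality and lose their reward whenever they collide. \citet{xl} introduced a variant with \emph{walking arms}, in which each player can reach only a changing subset of the resources. Their main result, Theorem~1 of that paper, is the logarithmic regret bound \eqref{eq:target} below for an algorithm named \oldalg. Its argument passes through mixing estimates for a consensus matrix, a variance bound for the consensus estimator, and separate counts of collisions and suboptimal pulls.

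However, no proof of that statement is possible, because \oldalg can have linear regret (Proposition~\ref{prop:false}). There are two independent causes. Players who rank the arms differently can collide forever. Even without collisions, the consensus estimator can stay biased forever, since it weights a player with one sample as heavily as a player with many.

In this paper, we therefore prove the bound for a \emph{corrected algorithm}, called \newalg. It keeps the original plan of sharing reward information between neighbors, forming upper confidence bounds (UCB), and matching arms greedily. It changes two things: the index is built from the pooled samples that have had time to reach everyone, and the greedy step tests matchability exactly. We obtain \eqref{eq:target} with no loss in any constant, as a consequence of a smaller bound (Theorem~\ref{thm:main}).

The analysis rests on one observation. A greedy matching depends only on the \emph{order} of the indices, so it stays optimal when each index is rounded down to the nearest true mean. The regret of a round is then at most the total excess of the rounded indices of the pulled arms over their means. For an arm with enough samples, this excess is exactly zero.

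\section{Related Work}

\citet{survey} survey multi-player bandits. We know of no argument for \eqref{eq:target} other than that of \citet{xl}, and of no earlier correction. Our algorithm draws on two lines of work.

The first concerns a single learner. The index is the UCB of \citet{auer}, with the constant used by \citet{cucb}. Bounds in terms of gaps between consecutive means go back to the sleeping bandits of \citet{sleeping}, and \citet{abhishek} study a combinatorial version of that model. The closest work is that of \citet{matroid}, who run the greedy algorithm on UCB indices over a fixed matroid. Our selection rule is theirs, applied to a matroid that changes over time. Their analysis builds an exchange bijection between the chosen and optimal bases and splits the regret over pairs of arms. The rounding step, which we have not seen in this literature, replaces both.

The second concerns delay and cooperation. \citet{delay} showed that delayed feedback costs UCB only an additive term, and we count outstanding samples as they do. Relaying observations one hop per round appears in \citet{coop}, and postponing the use of samples until they have spread through the network appears in \citet{ddu}.

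\section{Problem Formulation}

We use the model of \citet{xl}. The players $\cN=\{1,\dots,N\}$ are the vertices of a connected graph $\cG$. Each arm $k\in\cK=\{1,\dots,K\}$ has i.i.d.\ rewards $X_k(t)\in(0,1]$ with unknown mean $\mu_k$, where $\mu_1>\dots>\mu_K$. For $k\ge2$, let $\Delta_k=\mu_{k-1}-\mu_k$.

\textbf{Walking Arms with Collisions.} In round $t$, player $i$ pulls one arm from a set $\cS_i(t)\subseteq\cK$. She receives its reward if she is alone on it, and zero otherwise. A set of arms is \emph{matchable} in round $t$ if its members can be given to distinct players who can reach them. The sets $\cS_i(t)$ are arbitrary, provided that some $N$ arms are matchable in each round.\footnote{This is implicit in \citet{xl}, whose benchmark collects $N$ full rewards per round. Without it, every policy can have linear regret against that benchmark. We do not need their conditions that the sets cover $\cK$ and that only neighbors share arms. Our counterexamples satisfy both.} In particular, $N\le K$.

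\textbf{Networked Information Sharing.} As in line~2 of the original Algorithm~1, each player learns all the sets $\cS_m(t)$ before acting in round $t$. Information about rewards passes only between neighbors in $\cG$, once per round.

\textbf{Regret.} Let $\cO^*(t)$ be a matchable set of $N$ arms with the largest total mean. The regret is
\begin{equation}
R(T)=\sum_{t=1}^T\sum_{k\in\cO^*(t)}\mu_k-\mathbb{E}\big[\text{total reward of all players in rounds }1,\dots,T\big].
\end{equation}
The bound stated by Xiong and Li is
\begin{equation}\label{eq:target}
R(T)\le\mu_1\Big(\max\{\Sigma_1,NKL\}+\max\{\Sigma_2,NKL\}+\frac{\pi^2}{3}K(K+N)\Big),
\end{equation}
where
\[
\Sigma_1=\sum_{k'=N+1}^{K}\ \sum_{k\ne k'}\frac{6\log T}{(\mu_k-\mu_{k'})^2},
\qquad
\Sigma_2=\sum_{k=1}^{N}\ \sum_{k'=k+1}^{K}\frac{6\log T}{(\mu_k-\mu_{k'})^2}.
\]
Here $L\ge0$ is a mixing constant that depends only on $\cG$. Its value will not matter, because we prove \eqref{eq:target} even with $L=0$.

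\section{The \newalg Algorithm}

Algorithm~\ref{alg:new} has three parts. Its only parameter is a lag $D$, which we set to $N$.

\textbf{Information Sharing.} Each pull creates a record consisting of the round, the arm and the reward. After every round, a player sends her neighbors her new record, together with the records that first reached her in the previous exchange. Records thus travel one hop per round, and a message holds at most one record from each player. Since $\cG$ has diameter less than $N$, everyone starts round $t$ with all records of the rounds up to $t-D$.

\textbf{Exploration.} Let $n_k(t)$ and $\bar\mu_k(t)$ be the number and the average of the rewards that all players drew from arm $k$ in the rounds up to $t-D$. Every player computes
\begin{equation}\label{eq:index}
q_k(t)=\bar\mu_k(t)+B_k(t),\qquad B_k(t)=\sqrt{\frac{3\log t}{2n_k(t)}},
\end{equation}
with $q_k(t)=\infty$ if $n_k(t)=0$. A player does not yet use more recent rewards, even her own.

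\textbf{Exploitation.} Each player scans the arms from the largest index to the smallest and keeps an arm whenever the kept set remains matchable. Each test is one augmenting-path search. A fixed rule then assigns the kept arms to the players.

\begin{algorithm}[ht]
\caption{\newalg for player $i$ in round $t$}\label{alg:new}
\begin{algorithmic}[1]
\STATE Obtain $\cS_1(t),\dots,\cS_N(t)$, compute the indices \eqref{eq:index}, and set $\cO(t)=\emptyset$.
\FOR{each arm $k$ in decreasing order of $q_k(t)$, with ties broken by a fixed common order}
\STATE Add $k$ to $\cO(t)$ if $\cO(t)\cup\{k\}$ is matchable.
\ENDFOR
\STATE Match $\cO(t)$ to the players by a fixed common rule, and pull the arm given to $i$.
\STATE Exchange records with the neighbors of $i$.
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rem:tree}
The original algorithm sends each neighbor $K$ estimated means per round. Messages of that form also suffice here, with $D=2N$. Fix a rooted spanning tree of $\cG$, known to the players, and let $d_i<N$ be the depth of player $i$. All sample counts are known to everyone, since each player computes the whole assignment. After round $s+N-d_i$, player $i$ sends her parent the $K$ empirical means of her subtree for the rounds up to $s$. These are count-weighted averages of her own means and those her children sent one round earlier. The root forms the global means in the same way, and player $i$ passes them to her children after round $s+N+d_i$. Everyone has them before round $s+2N$.
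\end{remark}

\section{Performance Analysis}

We first state the property of the matching that we need, and then the regret bound. The proofs are in Appendix~\ref{app:proofs}.

\subsection{Collision Mitigation}

\begin{lemma}\label{lem:greedy}
In every round, $|\cO(t)|=N$ and no collision occurs. Moreover, if real weights $w_k\ge0$ are nonincreasing along the scan of round $t$, then every matchable set $\cF$ satisfies
\[
\sum_{k\in\cF}w_k\le\sum_{k\in\cO(t)}w_k .
\]
\end{lemma}

\begin{remark}
The inequality is the classical optimality of the greedy algorithm on a transversal matroid \citep{ef,edmonds}. We include its short proof. What matters for us is that one set $\cO(t)$ is optimal for \emph{all} weights compatible with the scan, including weights the players cannot compute.
\end{remark}

\subsection{Regret Analysis}

\begin{theorem}\label{thm:main}
For every $T\ge1$, \newalg with $D=N$, or with $D=2N$ as in Remark~\ref{rem:tree}, has regret
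\begin{equation}\label{eq:main}
R(T)\le\mu_1\Big(\sum_{k=2}^K\frac{6\log T}{\Delta_k^2}+KD+\frac{\pi^2}{3}KN\Big).
\end{equation}
In particular, it satisfies \eqref{eq:target}.
\end{theorem}

\begin{remark}
The three terms of \eqref{eq:main} pay for separating each arm from the next better one, for samples still in transit, and for rounds in which a confidence interval fails. Only $K-1$ gaps appear, whereas \eqref{eq:target} involves every pair of arms.
\end{remark}

\section{The Original Algorithm on Constructed Instances}

We now show that the algorithm had to be changed. We begin by recalling \oldalg. Let $V_{i,k}(t)$ and $\hat\mu_{i,k}(t)$ be the number and the average of the collision-free rewards that player $i$ drew from arm $k$ before round $t$. The average is $0$ until the first such reward. Starting from $\tilde r_{i,k}(1)=0$, player $i$ computes
\begin{align}
\tilde r_{i,k}(t+1)&=\sum_jP_{i,j}\,\tilde r_{j,k}(t)+\hat\mu_{i,k}(t+1)-\hat\mu_{i,k}(t),\label{eq:consensus}\\
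q_{i,k}(t)&=\tilde r_{i,k}(t)+\sqrt{\frac{3\log t}{2NV_{i,k}(t)}},\label{eq:oldindex}
\end{align}
where $q_{i,k}(t)=\infty$ if $V_{i,k}(t)=0$. For two players joined by an edge, all consensus weights $P_{i,j}$ equal $1/2$.

Player $i$ then runs two routines. \ltm scans the arms in decreasing order of her own index until it has kept $N$ of them. It accepts an arm as the $h$-th if at least $h$ players can reach either that arm or one already kept. Let $\mathcal I_i$ be the kept arms that she can reach. \ltr considers her and her neighbors who can reach all of $\mathcal I_i$. If her label is the $b$-th largest among them, she pulls the arm of $\mathcal I_i$ with her $b$-th largest index.

Both instances below have two players joined by an edge.

\textbf{Instance A (Permanent Collision).} There are two arms, and both players can always reach both.

\textbf{Instance B (Permanent Bias).} There are three arms. Arm~1 pays $1$ with probability $7/8$ and $0.2$ otherwise, so $\mu_1=0.9$. Arms~2 and~3 always pay $0.8$ and $0.1$. In every round, $\cS_1(t)$ and $\cS_2(t)$ partition the arms, with
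\[
\cS_1(t)=\{t\}\ \ (t=1,2,3),\qquad \cS_2(t)=\{t-3\}\ \ (t=4,5,6),\qquad \cS_2(t)=\{3\}\ \ (t\ge7).
\]

\begin{proposition}\label{prop:false}
Under any tie-breaking rule and for all $T\ge8$, \oldalg has
\[
R(T)\ge(\mu_1+\mu_2)(T-1)\ \text{ on Instance A},\qquad
R(T)\ge\frac{T-7-75\log T}{10\cdot8^6}\ \text{ on Instance B}.
\]
Hence it violates \eqref{eq:target} on both instances for all large $T$. The second bound persists if each player replaces \ltm and \ltr by an exact maximum-weight matching for her own indices.
\end{proposition}

\begin{remark}
The instances locate two gaps in the appendix of the arXiv version of \citet{xl}. Lemmas~5 and~6 there let the confidence radius shrink with the number of pulls or of rounds. It shrinks only with collision-free pulls, and these stop in Instance~A. The proof of Lemma~4 there replaces every count $V_{j,k}$ by $V_{i,k}$, and these counts drift apart in Instance~B. In that instance each player samples every arm and no collision is possible, so better coordination alone cannot save the index \eqref{eq:oldindex}.
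\end{remark}

\section{Conclusion}

The regret bound stated for walking bandits fails for the algorithm it was stated for, and holds in full once the players act on a common delayed index with an exact matchability test. Rounding the index down to the true means reduces the proof to counting the early pulls of each arm. No mixing estimate, collision count or exchange bijection is needed. Like the original algorithm, ours requires every player to know all the current arm sets.

\appendix

\section{Proofs of Main Results}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:greedy}}

Write $\cO=\cO(t)$. We claim that every initial segment $\cH$ of the scan satisfies
\begin{equation}\label{eq:prefix}
|\cF\cap\cH|\le|\cO\cap\cH|.
\end{equation}
Suppose not, and take matchings $M$ of $\cO\cap\cH$ and $M'$ of $\cF\cap\cH$ to the players. Since $|M'|>|M|$, some component of their symmetric difference is an alternating path that begins and ends with an edge of $M'$. Switching $M$ along this path matches $(\cO\cap\cH)\cup\{k\}$ for some $k\in\cH\setminus\cO$. The arms kept before $k$ was scanned all lie in $\cO\cap\cH$, so $k$ would have been kept. This contradiction proves \eqref{eq:prefix}.

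Taking $\cH=\cK$ and $\cF=\cO^*(t)$ gives $|\cO|=N$. All players compute the same matching from the same data, so they pull distinct arms. Finally, each set $\cH=\{k:w_k>x\}$ is an initial segment, and integrating \eqref{eq:prefix} over $x\ge0$ gives the weighted inequality. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

There are no collisions, so $R(T)=\mathbb{E}\sum_{t\le T}r(t)$, where
\[
r(t)=\sum_{k\in\cO^*(t)}\mu_k-\sum_{k\in\cO(t)}\mu_k\le N\mu_1 .
\]

\textbf{Bad rounds.} Call round $t$ \emph{good} if $|\bar\mu_k(t)-\mu_k|\le B_k(t)$ for every arm with $n_k(t)\ge1$, and \emph{bad} otherwise. Each pull is decided before its reward is drawn, so $\bar\mu_k(t)$ is the average of the first $n_k(t)$ terms of an i.i.d.\ sequence with mean $\mu_k$. Apply Hoeffding's inequality (Lemma~\ref{lem:hoeffding}) to each of the $K$ arms and each of the at most $t$ positive values of $n_k(t)$. By a union bound, round $t$ is bad with probability at most $Kt\cdot2t^{-3}$. Bad rounds therefore contribute at most
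\[
N\mu_1\sum_{t\ge1}\frac{2K}{t^2}=\mu_1\frac{\pi^2}{3}KN .
\]

\textbf{Good rounds.} In a good round, $q_k(t)\ge\mu_k$ for all $k$. Round each index down to a true mean:
\[
w_k=\max\{\mu_j:\ j\in\cK,\ \mu_j\le q_k(t)\}\ \ge\ \mu_k .
\]
These weights are nonincreasing along the scan. Lemma~\ref{lem:greedy} gives $\sum_{k\in\cO^*(t)}\mu_k\le\sum_{k\in\cO^*(t)}w_k\le\sum_{k\in\cO(t)}w_k$, and hence
\begin{equation}\label{eq:key}
r(t)\le\sum_{k\in\cO(t)}(w_k-\mu_k).
\end{equation}
The term of arm $k$ is at most $\mu_1$, and it is zero unless $k\ge2$ and $q_k(t)\ge\mu_{k-1}$. In that case either $n_k(t)=0$ or $\Delta_k\le q_k(t)-\mu_k\le2B_k(t)$. Either way,
\[
n_k(t)\le 6\log T/\Delta_k^2 .
\]
An arm is pulled at most once per round, so $n_k(t)\ge m-D$ at the $m$-th pull of arm $k$. Thus arm $k\ge2$ has a nonzero term in \eqref{eq:key} in at most $6\log T/\Delta_k^2+D$ good rounds. Summing over the arms and adding the bad rounds proves \eqref{eq:main}.

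\textbf{Comparison with \eqref{eq:target}.} The term $6\log T/\Delta_k^2$, which belongs to the pair $(k-1,k)$, occurs in $\Sigma_1$ if $k>N$ and in $\Sigma_2$ if $k\le N$. Also, $KD\le2K^2\le\frac{\pi^2}{3}K^2$. So the right side of \eqref{eq:main} is at most $\mu_1\big(\Sigma_1+\Sigma_2+\frac{\pi^2}{3}K(K+N)\big)$, and \eqref{eq:target} follows. \qed

\subsection{Proof of Proposition~\ref{prop:false}}

\textbf{Instance A.} \ltm always keeps both arms. By \ltr, player~2 pulls the arm with her larger index and player~1 pulls the arm with her smaller index. Consider the first round without a collision, if there is one, and let $k$ be the arm that player~1 pulls in it. Afterwards, $k$ is the only arm with a finite index for player~1, and the only arm with an infinite index for player~2. So both pull $k$. A collision changes no count $V_{i,k'}$, so this repeats in every later round. At most one round yields any reward, which gives the first bound.

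\textbf{Instance B.} No collision is possible, so $R(T)$ is the expected sum of the nonnegative gaps between the optimal and the chosen total mean. In the first six rounds each player is forced to sample every arm. From round~7 on, player~1 pulls whichever of arms~1 and~2 has her larger index. This holds both for the original routines and for an exact matching.

Consider the event $X_1(1)=\dots=X_1(6)=0.2$, which has probability $8^{-6}$. On this event, $\hat\mu_{2,1}(t)=0.2$ for all $t\ge7$. Summing \eqref{eq:consensus} over the two players shows by induction that $\tilde r_{1,k}(t)+\tilde r_{2,k}(t)=\hat\mu_{1,k}(t)+\hat\mu_{2,k}(t)$. Therefore
\[
\tilde r_{1,k}(t)=\frac{\hat\mu_{1,k}(t-1)+\hat\mu_{2,k}(t-1)}{2}+\hat\mu_{1,k}(t)-\hat\mu_{1,k}(t-1).
\]
Let $8\le t\le T$ and $V=V_{1,1}(t)\ge1$. The $V$-th sample moves an average of numbers in $[0,1]$ by at most $1/V$. Hence $\tilde r_{1,1}(t)\le0.6+1/V$, while $\tilde r_{1,2}(t)=0.8$. Player~1 can therefore pull arm~1 only if
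\[
\frac1V+\sqrt{\frac{3\log t}{4V}}\ \ge\ 0.2 .
\]
One of the two summands is then at least $0.1$, so $V\le\max\{10,75\log T\}=75\log T$. Each such pull increases $V$ by one, so there are at most $75\log T$ of them in rounds $8,\dots,T$. Every other round in this range has gap $\mu_1-\mu_2=0.1$. Multiplying by the probability $8^{-6}$ gives the second bound.

On a fixed instance the right side of \eqref{eq:target} is $O(\log T)$, so both lower bounds exceed it for large $T$. \qed

\subsection{Auxiliary Lemma}

\begin{lemma}[\citealp{hoeffding}]\label{lem:hoeffding}
Let $Y_1,\dots,Y_n$ be i.i.d.\ random variables in $[0,1]$ with mean $\mu$. For every $a\ge0$,
\[
\mathbb{P}\Big(\Big|\frac1n\sum_{s=1}^nY_s-\mu\Big|\ge a\Big)\le2e^{-2na^2}.
\]
\end{lemma}

\end{document}
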